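\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\bf Relationship between MP and DPP for Stochastic Recursive Control with Jumps: Exact Second-Order Jets under Nondegenerate Small Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad In stochastic recursive control with jumps, the known relations between the adjoint processes and a nonsmooth value function are inclusions for its semijets. We determine these semijets exactly when the small jumps are nondegenerate. The data have bounded Lipschitz first derivatives, with bounds uniform in the control, and the generator satisfies the condition for strict comparison. The control may enter all coefficients, and the diffusion may vanish. Suppose that the intensity of the small jumps of the $n$-dimensional state dominates $c|z|^{-n}dz$ near the origin. Then, along every optimal trajectory and at almost every time, the value function is twice differentiable in the state and right differentiable in time. Its derivatives are determined by the optimal trajectory and the first-order adjoint process, and the HJB equation holds pointwise there. In dimension one, infinite jump activity already gives the first derivative. Examples show that it does not give the second, and that finite activity gives neither.

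\vspace{2mm}
\noindent{\bf Keywords:}\quad Backward stochastic differential equation with jumps, recursive optimal control, maximum principle, dynamic programming principle, semijets, infinite activity

\section{Introduction}

The {\it maximum principle} (MP) describes an optimal control through adjoint processes, and the {\it dynamic programming principle} (DPP) describes it through the value function $V$. If $V$ is smooth, the first-order adjoint process is minus the gradient of $V$ along the optimal trajectory. For nonsmooth $V$, Zhou \cite{Zhou} replaced this identity by inclusions for the super- and subjets of $V$; see also Yong and Zhou \cite{YZ}. Such inclusions are now available for recursive utilities (Nie et al.\ \cite{NSW}), fully coupled systems (Hu et al.\ \cite{HJX}), infinite dimensional systems (Chen and L\"u \cite{CL}) and risk-sensitive problems (Dong and Shi \cite{DS}).

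For systems with jumps, the smooth case was treated by Framstad et al.\ \cite{FOS} and Shi \cite{Shi}, and the nonsmooth case by Shi and Wu \cite{SW}. The closest work to ours is that of Wang and Shi \cite{WS} on the recursive problem. Let $(p,q,\tilde q)$ and $(P,Q,\tilde Q)$ be the first- and second-order adjoint processes of an optimal pair $(\bar X,\bar u)$. Their Theorem 4.1 states that
\begin{equation}\label{WSx}
\{-p_s\}\times[-P_s,\infty)\subseteq\cD_x^{2,+}V(s,\bar X_s),\qquad
\cD_x^{2,-}V(s,\bar X_s)\subseteq\{-p_s\}\times(-\infty,-P_s],
\end{equation}
and their Theorems 4.2 and 4.3 add a time component. These relations give no upper bound for the superjet, and they allow the subjet to be empty. Identities for $p$, $q$ and $\tilde q$ appear in their Theorem 3.1, which assumes $V\in C^{1,3}$.

There are two familiar ways to obtain derivatives of $V$. The first is regularity theory for the HJB equation. Federico et al.\ \cite{FFR} prove that semiconvex supersolutions are differentiable along the range of the diffusion, and Jakobsen et al.\ \cite{JLR} give a Schauder theory for nonlocal operators of order greater than one. Below order one, singularities do form (Alibaud et al.\ \cite{ADV}). The second way combines the semiconcavity of $V$ (Krylov \cite{Kry}; Jing \cite{Jing} with jumps) with Alexandrov's theorem. It requires the state to avoid null sets, as nondegenerate diffusions do by Krylov's estimate. Neither way is available in our setting, as Example 5.2 shows. In deterministic control, Cannarsa et al.\ \cite{CFS} proved that twice differentiability propagates along an optimal trajectory, provided it holds at the initial point and the Hamiltonian is smooth. We borrow from them the idea of propagating regularity along the trajectory, but need neither of these hypotheses.

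We work under assumptions (H1)--(H3) of Section 2. They require bounded Lipschitz first derivatives, growth bounds uniform in the control, an $L^2\cap L^4$ majorant for the jump terms, and $g_{\tilde z}>-1$ for the generator $g$. The following results hold for every initial state and every optimal control.

(1) Suppose that the intensity of the small jumps of $\bar X$ dominates $c|z|^{-n}dz$ near the origin (condition (J2)). This is a noise of order zero, like the variance gamma process. Then $V(s,\cdot)$ is twice differentiable at $\bar X_s$ for almost every $s$. Its Hessian $-\Gamma_s$ is determined by the {\it first-order} adjoint process: $\Gamma_s$ is the derivative of $\tilde q$ with respect to the jump size at zero (Theorem \ref{second}).

(2) Under the same condition, for almost every $s$,
\begin{equation}\label{jets}
\begin{aligned}
\cD^{1,2,+}_{t+,x}V(s,\bar X_s)&=[\cG_s,\infty)\times\{-p_s\}\times[-\Gamma_s,\infty),\\
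\cD^{1,2,-}_{t+,x}V(s,\bar X_s)&=(-\infty,\cG_s]\times\{-p_s\}\times(-\infty,-\Gamma_s].
\end{aligned}
\end{equation}
Here $\cG_s$ is the maximum of the generalized Hamiltonian, and it is attained at $\bar u_s$ (Theorem \ref{time}). The relations of the smooth case thus hold with no smoothness assumption on $V$.

(3) The first-order identity $p_s=-V_x(s,\bar X_s)$ needs only infinitely many small jumps in a spanning set of limiting directions. It then holds at every time after the initial one, except at the finitely many jumps with a singular Jacobian (Theorem \ref{first}). Example 5.1 shows that finite activity does not suffice for this, and that infinite activity does not suffice for (1).

(4) The time component $\cG_s$ differs from the one in Theorem 4.2 of \cite{WS}, and Example 5.3 shows that the latter is incorrect. The cause is a Taylor expansion in the size of a jump. Ma et al.\ \cite{MMT} recently exhibited the same phenomenon for the general MP.

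The proof of (1) runs as follows. Shift the state by $\eps$ and keep the control. By the DPP, the first-order Taylor remainder of $V$, divided by $\eps^2$, is essentially a nonnegative supermartingale. Its jumps therefore satisfy a bound that does not depend on $\eps$. In the limit, these jumps compare the distributional Hessian of $V$ near $\bar X_s$ with a single matrix. Since $|z|^{-n}$ is not integrable, $\bar X_s$ must be a Lebesgue point of the Hessian.

Section 2 states the problem. Sections 3 and 4 treat the state and the time variable, respectively. Section 5 contains the examples, and Section 6 some concluding remarks.

{\it Notations.}\quad $\mathcal S^n$ is the space of symmetric matrices, $|\cdot|$ is the Euclidean or operator norm, and $\|\cdot\|$ is the norm of $\mathcal L^2=L^2(\nu)$. The standard basis of $\R^n$ is $\mathbf e_1,\dots,\mathbf e_n$, and $B_r(x)$ is a ball, with $B_r=B_r(0)$. We write $D^2w$ for the distributional Hessian of a convex or semiconcave function $w$, and $w_{xx}$ for the matrix of its second-order Taylor expansion, where one exists. The superjet $\cD^{1,2,+}_{t+,x}V(s,x)$ consists of all $(a,\xi,H)\in\R\times\R^n\times\mathcal S^n$ with
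$$V(s+\delta,x+y)\le V(s,x)+a\delta+\la\xi,y\ra+\tfrac12\la Hy,y\ra+o(\delta+|y|^2),\qquad \delta\ge0,\ (\delta,y)\to0.$$
The subjet has the reverse inequality. The partial jets $\cD_x^{1,\pm}$, $\cD_x^{2,\pm}$ and $\cD_{t+}^{1,\pm}$ are defined likewise. The constant $C$ may change from line to line.

\section{Problem statement, adjoint equation and DPP}

Let $W$ be a $d$-dimensional Brownian motion. Let $N$ be an independent Poisson random measure with intensity $\nu(de)ds$, where $\nu$ is $\sigma$-finite on a Polish space $\cE$, and let $\tilde N$ be the compensated measure. The control domain $\mathbf U\subseteq\R^k$ is a nonempty Borel set. We denote by $\mathcal U[t,T]$ the $\mathbf U$-valued processes that are predictable for the augmented filtration of the noise increments after $t$. For $u\in\mathcal U[t,T]$ consider
\begin{equation}\label{FBSDE}
\left\{\begin{aligned}
dX_s&=b(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dW_s+\int_\cE f(s,X_{s-},u_s,e)\tilde N(de,ds),\\
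-dY_s&=g(s,X_s,Y_s,Z_s,\tilde Z_s,u_s)ds-Z_sdW_s-\int_\cE\tilde Z_s(e)\tilde N(de,ds),\\
X_t&=x,\qquad Y_T=\phi(X_T),
\end{aligned}\right.
\end{equation}
with $X\in\R^n$ and $Y\in\R$. The coefficients are Borel functions, continuous in $s$. We assume that the following bounds hold, uniformly in $(s,u)$, for some nonnegative $\rho\in L^2(\nu)\cap L^4(\nu)$.

\medskip
\noindent{\bf (H1)}\quad $|b|+|\sigma|\le C(1+|x|)$ and $|f|\le\rho(e)(1+|x|)$. The derivatives $b_x,\sigma_x$ are bounded and Lipschitz in $x$. The derivative $f_x$ is bounded by $\rho(e)$ and $\rho(e)$-Lipschitz in $x$.

\noindent{\bf (H2)}\quad $g(s,0,0,0,0,u)$ is bounded. The derivative $\phi_x$ and the Fr\'echet derivative of $g$ in $(x,y,z,\tilde z)\in\R^n\times\R\times\R^d\times\mathcal L^2$ are bounded and Lipschitz in these variables.

\noindent{\bf (H3)}\quad $g_{\tilde z}(e)>-1$ and $|g_{\tilde z}(e)|\le\rho(e)$ for $\nu$-a.e.\ $e$.

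\medskip
\noindent{\bf Problem (SROCPJ).}\quad Minimize $-Y_t^{t,x;u}$ over $u\in\mathcal U[t,T]$. We put
$$V(t,x):=\inf_{u\in\mathcal U[t,T]}\big(-Y_t^{t,x;u}\big),\qquad v:=-V.$$

\begin{Remark}
Unlike \cite{WS}, we need no continuous second derivatives and no continuity in $u$. On the other hand, the uniform growth bound, the majorant $\rho$ and (H3) are not listed there. They provide the moment estimates and the strict comparison theorem on which the DPP rests.
\end{Remark}

The HJB equation is $V_t=\sup_uG[v]$, with the generalized Hamiltonian
\begin{equation}\label{G}
\begin{aligned}
G[\varphi](s,x,u):={}&\la\varphi_x,b\ra+\tfrac12\tr(\sigma^\top\varphi_{xx}\sigma)
+\int_\cE\big[\varphi(s,x+f)-\varphi-\la\varphi_x,f\ra\big]\nu(de)\\
&+g\big(s,x,\varphi,\sigma^\top\varphi_x,\varphi(s,x+f(\cdot))-\varphi,u\big).
\end{aligned}
\end{equation}
This makes sense for $\varphi=v$ wherever $v(s,\cdot)$ has a second-order Taylor expansion.

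From now on, fix $(t,x)$ and an optimal control $\bar u$, with trajectory $(\bar X,\bar Y,\bar Z,\bar{\tilde Z})$. Write $\cF_s$ for the filtration started at $t$. A bar on a coefficient means evaluation along this trajectory, with left limits for $\bar X$ and $\bar Y$. Set $F_s(e):=\bar f_x(s,e)$ and $\gamma_s(e):=\bar g_{\tilde z}(s)(e)$. The first-order adjoint equation of \cite{WS} is
\begin{equation}\label{adj}
\left\{\begin{aligned}
-dp_s={}&\Big\{\bar b_x^\top p_s+\bar g_x+\bar g_yp_s+\sum_{i=1}^d\big[(\bar\sigma^i_x)^\top q^i_s+\bar g_{z^i}\big((\bar\sigma_x^i)^\top p_s+q_s^i\big)\big]\\
&+\int_\cE\big[F_s^\top\tilde q_s+\gamma_s(F_s^\top p_s+\tilde q_s+F_s^\top\tilde q_s)\big]d\nu\Big\}ds-q_sdW_s-\int_\cE\tilde q_s(e)\tilde N(de,ds),\\
p_T={}&\phi_x(\bar X_T).
\end{aligned}\right.
\end{equation}
Given a stopping time $\tau$, let $h$ and $\Phi$ solve, on $[\tau,T]$,
\begin{equation}\label{hPhi}
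\begin{aligned}
dh_s&=h_{s-}\Big(\bar g_yds+\bar g_zdW_s+\int_\cE\gamma_s(e)\tilde N(de,ds)\Big),&h_\tau&=1,\\
d\Phi_s&=\Big(\bar b_xds+\sum_i\bar\sigma_x^idW^i_s+\int_\cE F_s(e)\tilde N(de,ds)\Big)\Phi_{s-},&\Phi_\tau&=I.
\end{aligned}
\end{equation}
By (H3), almost every path of $h$ is bounded away from zero. Put $\cE_0:=\{\rho\le1/2\}$, so that $\nu(\cE\setminus\cE_0)<\infty$. Call $s$ a {\it singular time} if $N$ has an atom $(s,e)$ with $\det(I+F_s(e))=0$. Such an $e$ lies outside $\cE_0$, so there are finitely many singular times. Before the first singular time after $\tau$, the matrix $\Phi_s$ is invertible and its inverse is locally bounded.

We shall use standard estimates for SDEs and Lipschitz BSDEs (see \cite{KP} for the latter). The process $p$ is bounded, and $\E[(\int_\tau^T(|q|^2+\|\tilde q\|^2)ds)^2|\cF_\tau]\le C$. If the state is shifted by $y\in\R^n$ at time $\tau$ and the control is kept, the increments of the solution of \eqref{FBSDE} satisfy
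\begin{equation}\label{est}
\E\Big[\sup_{s\ge\tau}\big(|\hat X_s|^4+|\hat Y_s|^4+|\hat X_s-\Phi_sy|^2\big)+\Big(\int_\tau^T(|\hat Z|^2+\|\hat{\tilde Z}\|^2)ds\Big)^2\Big|\cF_\tau\Big]\le C|y|^4.
\end{equation}
The same definitions and bounds apply along any admissible pair.

Let $\mathbb G^{s,\xi;u}_r[\eta]$ be the value at time $s$ of the BSDE in \eqref{FBSDE}, solved along $X^{s,\xi;u}$ with terminal value $\eta$ at time $r$. The difference of two such equations is linear. Its integrating factor $k$ solves the equation of $h$ with averaged derivatives of $g$, so $k>0$ and $\mathbb G$ is monotone. If $\varphi(r,x)=\varphi_0(x)+cr$, where $\varphi_0\in C^2$ has a bounded Hessian, the same linearization and It\^o's formula give
\begin{equation}\label{test}
\mathbb G^{s,x;u}_r[\varphi(r,X_r)]-\varphi(s,x)=\E\int_s^rk_\lambda\big(c+G[\varphi](\lambda,X_\lambda,u_\lambda)\big)d\lambda,
\end{equation}
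with $\E\sup_{[s,r]}|k-1|^2\le C(r-s)$.

The next lemma is the DPP (cf.\ Li and Peng \cite{LP}) in the form that we need.

\begin{mylem}\label{DPP}
Let (H1)--(H3) hold.

(i) For $s\le r$ we have $v(s,x)=\sup_u\mathbb G_r^{s,x;u}[v(r,X_r)]$ and
$$|v(s,x)-v(r,x')|\le C|x-x'|+C(1+|x|)\sqrt{r-s}.$$

(ii) Let $X$ solve the state equation with a control $u$, starting from a square-integrable value at a stopping time $\tau$. Then $Y'_s:=v(s,X_s)$ satisfies, on $[\tau,T]$,
\begin{equation}\label{DM}
-dY'_s=g(s,X_s,Y'_s,Z'_s,\tilde Z'_s,u_s)ds+dA_s-Z'_sdW_s-\int_\cE\tilde Z'_s(e)\tilde N(de,ds),
\end{equation}
where $Z',\tilde Z',A$ are square-integrable and $A$ is continuous and nondecreasing, with $A_\tau=0$.

(iii) Almost surely, $\bar Y_s=v(s,\bar X_s)$ for all $s\in[t,T]$.
\end{mylem}

\begin{proof}
The Lipschitz bound follows from \eqref{est}. Let $s$ be deterministic and $\xi\in L^2(\cF_s)$. Freezing the noise up to $s$ turns any control into an element of $\mathcal U[s,T]$. Hence
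\begin{equation}\label{Yv}
Y_s^{s,\xi;u}\le v(s,\xi).
\end{equation}
Conversely, partition $\R^n$ into countably many small Borel sets, and choose a nearly optimal control for one point of each. This gives a control with $Y_s^{s,\xi;u}\ge v(s,\xi)-\eps$. Concatenation and the monotonicity of $\mathbb G$ now give the identity in (i), and also
$$v(s,\xi)\ge\mathbb G_r^{s,\xi;u}[v(r,X_r)].$$
The time estimate in (i) follows from the identity and $\E|X_r-x|^2\le C(1+|x|^2)(r-s)$.

The last displayed inequality extends to finitely valued stopping times by induction over their values. It extends to all stopping times by approximation from above, since $v$ is continuous. Thus $Y'$ is a c\`adl\`ag $g$-supermartingale with $\E\sup|Y'|^2<\infty$. For Lipschitz generators satisfying (H3), every such process has the form \eqref{DM} with $A$ predictable and nondecreasing. This is the nonlinear Doob--Meyer theorem of Peng \cite{Peng}; see \cite{GIOOQ} for the case with jumps. Since $Y'$ does not jump at predictable times, $A$ is continuous.

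For the optimal pair, $Y'$ and $\bar Y$ agree at $t$ and at $T$. Linearization gives $\E\int k\,dA=0$, so $A=0$ and $Y'=\bar Y$.
\end{proof}

The following lemma is essentially known (\cite{Jing,WS}). We include the proof because its identity \eqref{dual} is needed later.

\begin{mylem}\label{semi}
Let (H1)--(H3) hold. There is a constant $K$ such that $v(s,\cdot)+K|\cdot|^2$ is convex for every $s$ and, almost surely,
\begin{equation}\label{R}
R_s(y):=v(s,\bar X_s+y)-v(s,\bar X_s)-\la p_s,y\ra+K|y|^2\ge0\qquad\text{for all }s,y.
\end{equation}
\end{mylem}

\begin{proof}
Let $X=\bar X+\hat X$ be a second solution of the state equation with control $\bar u$, and let $Y'=\bar Y+\hat Y$ satisfy \eqref{DM} along it. Expand the coefficients to first order and use \eqref{adj} and \eqref{hPhi}. Up to Taylor remainders, both $h\hat Y+\int h\,dA$ and $h\la p,\hat X\ra$ have drift $-h\la\bar g_x,\hat X\ra$. Hence, for a local martingale $M$,
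\begin{equation}\label{dual}
\begin{gathered}
d\big[h_s(\hat Y_s-\la p_s,\hat X_s\ra)\big]=h_s\ell_sds-h_sdA_s+dM_s,\qquad|\ell_s|\le C\Lambda_s,\\
\Lambda_s:=|\hat X_s|^2(1+|q_s|+\|\tilde q_s\|)+|\hat Y_s|^2+|\hat Z_s|^2+\|\hat{\tilde Z}_s\|^2.
\end{gathered}
\end{equation}
Take for $Y'$ the solution of \eqref{FBSDE} after a shift by $y$ at a deterministic time $s$. Then $A=0$ and $|\hat Y_T-\la p_T,\hat X_T\ra|\le C|\hat X_T|^2$. Since $\E[\sup h^4|\cF_s]\le C$, H\"older's inequality and \eqref{est} show that $M$ is a martingale and that
$$|\hat Y_s-\la p_s,y\ra|\le K|y|^2.$$
Optimality was not used so far. Therefore every function $x\mapsto Y_s^{s,x;u}+K|x|^2$ has an affine support at each point, and the supremum over $u$ is convex. For the optimal pair, \eqref{Yv} and Lemma \ref{DPP}(iii) give \eqref{R} for fixed $(s,y)$. Right continuity gives it for all $(s,y)$.
\end{proof}

Let $R_{s-}$ and $R_{s,e}$ be defined by \eqref{R}, with $(\bar X_s,p_s)$ replaced by $(\bar X_{s-},p_{s-})$ and by $(\bar X_{s-}+\bar f(s,e),p_{s-}+\tilde q_s(e))$, respectively. A predictable property of $(s,e)$ that holds at all atoms of $N$ holds for a.e.\ $(s,e,\omega)$. Hence, for a.e.\ $(s,e,\omega)$,
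\begin{equation}\label{Ztilde}
\bar{\tilde Z}_s(e)=v(s,\bar X_s+\bar f(s,e))-v(s,\bar X_s),
\end{equation}
and, with $z=\bar f(s,e)$,
\begin{equation}\label{Rse}
R_{s,e}(y)=R_s(z+y)-R_s(z)-\la\tilde q_s(e)+2Kz,y\ra\ge0\qquad\text{for all }y.
\end{equation}

We can now state the conditions on the jumps. Let $\mu_s$ be the image of $\nu|_{\cE_0}$ under $e\mapsto\bar f(s,e)$. It is finite outside every neighborhood of $0$. A unit vector $\theta$ is a {\it limiting direction} of $\mu_s$ if
$$\mu_s\big\{z\ne0:\ \big|z/|z|-\theta\big|<\eps\big\}=\infty\qquad\text{for all }\eps>0.$$
Each of the following conditions is understood to hold for a.e.\ $s$, $\PP$-a.s.

\medskip
\noindent{\bf (J1)}\quad The limiting directions of $\mu_s$ span $\R^n$.

\noindent{\bf (J2)}\quad For a fixed $\alpha\in[0,2)$ and some $c=c(s,\omega)>0$, we have $\mu_s(dz)\ge c|z|^{-n-\alpha}dz$ on $B_c$.

\begin{Remark}
Condition (J2) is weakest for $\alpha=0$, and it implies (J1). No uniformity of $c$ is required. It holds for every control if $\cE=\R^n$, $\rho(e)=C|e|$, $\nu(de)\ge c|e|^{-n}de$ near $0$, and $f=\Sigma(s,x,u)e$ with $\Sigma$ invertible. This includes one-dimensional variance gamma, normal inverse Gaussian and two-sided tempered stable noise. For $n=1$, (J1) says that $\nu\{e:\bar f(s,e)\neq0\}=\infty$.
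\end{Remark}

\section{Relationship between MP and DPP: State variable}

\subsection{Some preliminary results}

Fix a stopping time $\tau$. For $y\in\R^n$, let $\bar X+\hat X^y$ solve the state equation with control $\bar u$ from $\bar X_\tau+y$.

\begin{mylem}\label{super}
Let (H1)--(H3) hold and put $S^y_s:=h_sR_s(\hat X_s^y)\ge0$. There is a process $\Lambda^y\ge0$ with $\E\int_\tau^T\Lambda^y_sds\le C|y|^2$ such that $S^y-\int_\tau^\cdot h_s\Lambda_s^yds$ is a local supermartingale. At an atom $(s,e)$ of $N$, the jump of $S^y$ is
\begin{equation}\label{jump}
\psi^y(s,e):=h_{s-}\big[(1+\gamma_s(e))R_{s,e}(\hat X^y_{s,e})-R_{s-}(\hat X_{s-}^y)\big],
\end{equation}
where $\hat X^y_{s,e}:=\hat X^y_{s-}+f(s,\bar X_{s-}+\hat X^y_{s-},\bar u_s,e)-\bar f(s,e)$.
\end{mylem}

\begin{proof}
Apply \eqref{dual} to $Y'_s=v(s,\bar X_s+\hat X^y_s)$, as Lemma \ref{DPP}(ii) allows. The drift of $h|\hat X^y|^2$ is at most $Ch|\hat X^y|^2$. So the supermartingale property holds with $\Lambda^y=C\Lambda$.

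It remains to bound $\E\int\Lambda\,ds$. We have $|\hat Y|\le C|\hat X^y|$. Put $m^2:=\E\int_\tau^T(|\hat Z|^2+\|\hat{\tilde Z}\|^2)ds$. The equation of $\hat Y$ gives $\E A_T^2\le C(|y|+m)^2$. It\^o's formula for $\hat Y^2$ then gives $m^2\le C|y|^2+C|y|(|y|+m)$. Hence $m\le C|y|$, and the remaining terms of $\Lambda$ are controlled by \eqref{est}. Formula \eqref{jump} follows from the continuity of $v$.
\end{proof}

Set $\Theta(a):=a^2\wedge|a|$. Then $\Theta(a+b)\le4\Theta(a)+4\Theta(b)$ and $\Theta(\lambda a)\le(1+\lambda^2)\Theta(a)$. The linear growth of $\Theta$ will control the singular part of the Hessian. The next lemma is a variant of Lenglart's inequality.

\begin{mylem}\label{tight}
For each $k$, let $S^k\ge0$ be c\`adl\`ag and let $B^k$ be adapted, continuous and nondecreasing, with $B^k_\tau=0$. Suppose that $S^k-B^k$ is a local supermartingale, whose jumps at the atoms of $N$ are given by a predictable function $\psi^k$.

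(i) If $S_\tau^k+B_T^k\to0$ in probability, then $\sup S^k\to0$ in probability.

(ii) If $S^k_\tau+B^k_T$ is bounded in probability, then so is $\sup S^k+\int_\tau^T\!\int_\cE\Theta(\psi^k)\,d\nu\,ds$.
\end{mylem}

\begin{proof}
We omit $k$. For $a>0$ put $\varsigma:=\inf\{s\ge\tau:S_\tau+B_s>a\}\wedge T$. Then $\tilde S_s:=a+(S-B)_{s\wedge\varsigma}-S_\tau$ is a nonnegative supermartingale starting from $a$. On $\{S_\tau+B_T\le a\}$ we have $\varsigma=T$ and $S\le\tilde S$. The maximal inequality $\PP(\sup\tilde S>m)\le a/m$ therefore proves (i) and the bound on $\sup S$ in (ii).

Let $m\ge a\vee1$. The process $U:=m-\tilde S\wedge m$ is a submartingale with values in $[0,m]$. Thus $\E\int U_-dU\ge0$, and It\^o's formula for $U^2$ gives $\E\sum(\Delta U)^2\le m^2$. Put $\varsigma':=\inf\{s:\tilde S_s>m\}\wedge\varsigma$. Before $\varsigma'$ we have $|\Delta S|=|\Delta U|$, while $|\Delta S_{\varsigma'}|\le m+\tilde S_{\varsigma'}$. Therefore
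$$\E\int_\tau^{\varsigma'}\!\!\int_\cE\Theta(\psi)\,d\nu\,ds\le\E\sum_{\tau<s\le\varsigma'}\Theta(\Delta S_s)\le m^2+m+a\le3m^2.$$
Consequently,
$$\PP\Big(\int_\tau^T\!\!\int_\cE\Theta(\psi)\,d\nu\,ds>\lambda\Big)\le\frac{3m^2}{\lambda}+\frac am+\PP(S_\tau+B_T>a).$$
Choose $a$, then $m$, then $\lambda$ large.
\end{proof}

Put $\eps_k:=2^{-k}$. For fixed $s$ and $\theta\in\R^n$, write $y_k^\theta:=\hat X_s^{\eps_k\theta}$ and $y_k^\theta(e):=\hat X_{s,e}^{\eps_k\theta}$. By \eqref{est} and the Borel--Cantelli lemma, $\eps_k^{-1}\hat X^{\eps_k\theta}\to\Phi\theta$ uniformly on $[\tau,T]$, a.s. If $s$ is not a jump time, (H1) then gives
\begin{equation}\label{dir}
\eps_k^{-1}y_k^\theta\to\Phi_s\theta,\qquad\eps_k^{-1}y_k^\theta(e)\to(I+F_s(e))\Phi_s\theta\quad\text{uniformly in }e\in\cE_0.
\end{equation}

\begin{mylem}\label{key}
Let (H1)--(H3) hold, let $\beta\in\{1,2\}$, and let $\Xi\subset\R^n$ be finite. Suppose that $R_\tau(y)\le C|y|^\beta$ for $|y|\le1$, which is automatic if $\beta=1$. Put
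$$a_k^\theta:=\eps_k^{-\beta}R_s(y_k^\theta),\qquad d_k^\theta(e):=(1+\gamma_s(e))\,\eps_k^{-\beta}R_{s,e}(y_k^\theta(e))-a_k^\theta.$$
Then, almost surely, for a.e.\ $s\in(\tau,T)$,
\begin{equation}\label{keyb}
\liminf_{k\to\infty}\sum_{\theta\in\Xi}\Big[a_k^\theta+\int_\cE\Theta(d_k^\theta(e))\nu(de)\Big]<\infty.
\end{equation}
\end{mylem}

\begin{proof}
By Lemma \ref{super} and $\sup h<\infty$, Lemma \ref{tight}(ii) applies to $\eps_k^{-\beta}S^{\eps_k\theta}$. Since $\inf h>0$, the integral over $s\in(\tau,T)$ of the sum in \eqref{keyb} is bounded in probability. Its lower limit is therefore finite a.s. Now apply Fatou's lemma in $s$.
\end{proof}

The last lemma is the final step in the proof of Alexandrov's theorem (cf.\ \cite[Section 6.4]{EG}).

\begin{mylem}\label{alex}
Let $w\ge0$ be convex on $\R^n$ with $w(0)=0$, and let $H\in\mathcal S^n$. If $|D^2w-H\,dz|(B_r)=o(r^n)$, then
$$w(z)=\tfrac12\la Hz,z\ra+o(|z|^2),\qquad\sup_{\xi\in\partial w(z)}|\xi-Hz|=o(|z|).$$
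\end{mylem}

\begin{proof}
Put $w_r(z):=r^{-2}w(rz)$. By Poincar\'e's inequality, applied twice, there are affine functions $l_r$ with $w_r-l_r\to\frac12\la Hz,z\ra$ in $L^1(B_3)$. By convexity, the convergence is uniform on $B_2$, and the subgradients converge to $Hz$ uniformly on $\overline{B_1}$. Since $w_r(0)=0$ and $0\in\partial w_r(0)$, it follows that $l_r\to0$.
\end{proof}

\subsection{Main results}

\begin{mythm}\label{first}
Let (H1)--(H3) hold.

(i) For a.e.\ $s$, $\PP$-a.s., we have $\la\xi+p_s,\theta\ra=0$ for every $\xi\in\cD_x^{1,+}V(s,\bar X_s)$ and every limiting direction $\theta$ of $\mu_s$.

(ii) Suppose also (J1). Then, almost surely, for every $s\in(t,T]$ that is not a singular time,
\begin{equation}\label{p}
\cD_x^{1,-}V(s,\bar X_s)=\{-p_s\}=\cD_x^{1,+}V(s,\bar X_s).
\end{equation}
Moreover, for a.e.\ $(s,e,\omega)$ with $\det(I+F_s(e))\ne0$, both gradients below exist and
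\begin{equation}\label{qtilde}
\tilde q_s(e)=-\big[V_x(s,\bar X_s+\bar f(s,e))-V_x(s,\bar X_s)\big].
\end{equation}
\end{mythm}

\begin{proof}
(i) Apply Lemma \ref{key} with $\beta=1$, rational times $\tau$ and $\Xi=\{\pm\theta\}$, $\theta\in\mathbf Q^n$. Fix $(s,\omega)$ outside the resulting null sets, and choose $\tau<s$ so that $\Phi_s$ is invertible. Put $w:=R_s$ and
$$\kappa(z;\eta):=w'(z;\eta)+w'(z;-\eta),$$
where $w'$ is the one-sided directional derivative. This is the width of $\partial w(z)$ in the direction $\eta$. It is a seminorm in $\eta$, and it is at most $C|\eta|$ because $v$ is Lipschitz.

The directional derivatives of $R_s$ and $R_{s,e}$ at $0$ are uniformly Lipschitz, and $|\gamma_s|,|F_s|\le\rho$. So \eqref{dir} gives, for $e\in\cE_0$ and $\eta=\Phi_s\theta$,
$$\lim_k\big[d_k^\theta(e)+d_k^{-\theta}(e)\big]=\kappa(\bar f(s,e);\eta)-\kappa(0;\eta)+O(\rho(e)).$$
By \eqref{keyb} and Fatou's lemma, for a dense set of vectors $\eta$,
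\begin{equation}\label{width}
\int\Theta\big(\kappa(z;\eta)-\kappa(0;\eta)\big)\mu_s(dz)<\infty.
\end{equation}
On the other hand, convexity and $w(z)=w'(0;z)+o(|z|)$ give
$$\kappa(z;z)\le w(2z)-2w(z)+w(0)=o(|z|).$$
Let $\theta_0$ be a limiting direction, and suppose that $\kappa(0;\theta_0)=3a>0$. Take $\eta$ in the dense set, close to $\theta_0$. Then $\kappa(0;\eta)\ge2a$. At the same time, $\kappa(z;\eta)\le a$ for all small $z\neq0$ with $z/|z|$ close to $\theta_0$. These $z$ have infinite $\mu_s$-measure, which contradicts \eqref{width}. Hence $\kappa(0;\theta_0)=0$. This proves (i), because $\cD_x^{1,+}V(s,\bar X_s)=-p_s-\partial w(0)$ and $0\in\partial w(0)$.

(ii) By (i) and Fubini's theorem, there is a countable dense set of deterministic times $\tau$ at which $R_\tau(y)=o(|y|)$ a.s. For such $\tau$, Lemmas \ref{super} and \ref{tight}(i) give $\eps_k^{-1}\sup S^{\eps_k\theta}\to0$ in probability. Since $0\le R_s'(0;y)\le R_s(y)$, we obtain, a.s.,
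$$R_s'(0;\pm\Phi_s\mathbf e_i)=0\qquad\text{for all }s\ge\tau\text{ and all }i.$$
If $s$ is not singular, then $\Phi_s$ is invertible for some such $\tau<s$. By sublinearity $R_s'(0;\cdot)=0$, which is \eqref{p}. In particular, \eqref{p} holds at all nonsingular atoms of $N$, and this gives \eqref{qtilde}.
\end{proof}

The next theorem replaces the inclusions \eqref{WSx} by identities.

\begin{mythm}\label{second}
Let (H1)--(H3) and (J2) hold. For a.e.\ $s$, $\PP$-a.s., there is $\Gamma_s\in\mathcal S^n$ such that
\begin{gather}
\big|D^2V(s,\cdot)+\Gamma_s\,dx\big|\big(B_r(\bar X_s)\big)=o(r^{n+\alpha/2}),\label{leb}\\
V(s,\bar X_s+y)=V(s,\bar X_s)-\la p_s,y\ra-\tfrac12\la\Gamma_sy,y\ra+o(|y|^2).\label{taylor}
\end{gather}
Consequently,
$$\cD_x^{2,+}V(s,\bar X_s)=\{-p_s\}\times[-\Gamma_s,\infty),\qquad\cD_x^{2,-}V(s,\bar X_s)=\{-p_s\}\times(-\infty,-\Gamma_s].$$
Moreover, $\Gamma_s$ is the unique matrix such that, for $e$ outside a $\nu$-null set,
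\begin{equation}\label{Gamma}
\tilde q_s(e)=\Gamma_s\bar f(s,e)+o(|\bar f(s,e)|)\qquad\text{as }|\bar f(s,e)|\to0.
\end{equation}
\end{mythm}

\begin{proof}
Step 1. A dense family of starting times.

Let $D$ be the predictable set of $(\omega,s,e)$ with $\sup_{y\ne0}|y|^{-2}R_{s,e}(y)<\infty$. By Alexandrov's theorem, the convex function $R_s$ has a second-order expansion at Lebesgue-a.e.\ $z$. If $\bar f(s,e)$ is such a point, then \eqref{Rse} and the Lipschitz continuity of $v$ show that $e$ belongs to the section $D_s$. So (J2) gives $\nu(D_s)=\infty$ for a.e.\ $(s,\omega)$.

For rational $r\in[t,T)$, let $\varsigma$ be the infimum of the times after $r$ at which $N$ has an atom in $D$, with $\varsigma=T$ if there is none. At most one such atom lies in $(r,\varsigma]$. Hence $\E\int_r^\varsigma\nu(D_s)ds\le1$, and $\varsigma=r$ a.s. The times of the atoms in $D$ are therefore dense.

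Enumerate the atoms of $N$ by stopping times. For each $m\in\mathbf N$, replace such a time $\tau$ by $T$ unless $R_\tau(y)\le m|y|^2$ for all $y$. Note that $R_T(y)\le C|y|^2$ by (H2). We obtain a countable family $\mathcal T$ of stopping times, a.s.\ dense in $[t,T]$, such that
\begin{equation}\label{start}
R_\tau(y)\le C_\tau|y|^2\quad\text{for all }y,\qquad\tau\in\mathcal T,
\end{equation}
with deterministic constants $C_\tau$.

Apply Lemma \ref{key} to each $\tau\in\mathcal T$, with $\beta=2$ and $\Xi=\{\pm\mathbf e_i\}\cup\{\mathbf e_i+\mathbf e_j:i<j\}$. Fix $(s,\omega)$ outside the null sets, and choose $\tau\in\mathcal T$ with $\tau<s$ and $\Phi_s$ invertible. Along a subsequence,
\begin{equation}\label{sub}
a_k^\theta\to a^\theta\in\R,\qquad\sup_k\int_{\cE_0}\Theta(d_k^\theta(e))\nu(de)<\infty,\qquad\theta\in\Xi.
\end{equation}
The rest of the proof is deterministic, and constants may depend on $(s,\omega)$. We drop $s$, and write $w:=R_s$ and $z(e):=\bar f(s,e)$.

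Step 2. The absolutely continuous part of $D^2w$.

Define $H\in\mathcal S^n$ by $\frac12\la H\Phi\theta,\Phi\theta\ra=a^\theta$ for $\theta=\mathbf e_i$ and $\theta=\mathbf e_i+\mathbf e_j$, $i<j$. Let $\cE_1$ be the set of $e\in\cE_0$ such that $w$ has a second-order expansion at $z(e)$. For a.e.\ $e\in\cE_1$ and these $\theta$, \eqref{Rse} and \eqref{dir} give
$$d_k^\theta(e)\to\tfrac12\la(H(e)-H)\Phi\theta,\Phi\theta\ra,\qquad H(e):=(1+\gamma(e))(I+F(e))^\top w_{xx}(z(e))(I+F(e)).$$
By Fatou's lemma and polarization, $\int_{\cE_1}\Theta(|H(e)-H|)\,d\nu<\infty$. On $\cE_0$ we have $|\gamma|,|F|\le\rho\le1/2$, so
$$|w_{xx}(z(e))-H|\le C|H(e)-H|+C\rho(e).$$
Together with (J2) and Alexandrov's theorem, this yields
\begin{equation}\label{ac}
\int_{B_c}\Theta(|w_{xx}(z)-H|)\,|z|^{-n-\alpha}dz<\infty.
\end{equation}
Recall that $w_{xx}$ is the density of the absolutely continuous part of $D^2w$.

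Step 3. The singular part of $D^2w$.

There is $c_1>0$ such that, for every unit vector $a$ and every $e\in\cE_0$,
$$\max_{\theta=\pm\mathbf e_i}\la a,(I+F(e))\Phi\theta\ra\ge n^{-1/2}|\Phi^\top(I+F(e))^\top a|\ge2c_1,$$
and the same holds with $F(e)$ replaced by $0$. Put $r_k:=c_1\eps_k$. By \eqref{dir}, for all large $k$, the convex hull of the $2n$ points $y_k^{\pm\mathbf e_i}(e)$ contains $\overline{B_{r_k}}$ for every $e\in\cE_0$. So does the convex hull of the points $y_k^{\pm\mathbf e_i}$. Consider the discrete Laplacian
$$\Delta_kw(z):=r_k^{-2}\sum_{i=1}^n\big[w(z+r_k\mathbf e_i)+w(z-r_k\mathbf e_i)-2w(z)\big]\ge0.$$
At $z=z(e)$, the $i$-th bracket equals $R_{s,e}(r_k\mathbf e_i)+R_{s,e}(-r_k\mathbf e_i)$. The function $R_{s,e}$ is convex, $1+\gamma\ge1/2$, and $|a|\le\Theta(a)+1$. Hence, for some constant $M$,
$$\Delta_kw(z(e))\le C\max_{\theta=\pm\mathbf e_i}\eps_k^{-2}R_{s,e}(y_k^\theta(e))\le M+C\sum_{\theta\in\Xi}\Theta(d_k^\theta(e)).$$
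By \eqref{sub} and (J2),
$$\sup_k\int_{B_c}(\Delta_kw(z)-M)^+|z|^{-n-\alpha}dz<\infty.$$
The measures $\Delta_kw\,dz$ converge vaguely to $\Delta w:=\tr D^2w$. Therefore $\int\chi|z|^{-n-\alpha}d(\Delta w-M\,dz)\le C$ for all $\chi\in C_c(B_c\setminus\{0\})$ with $0\le\chi\le1$. Taking the supremum over $\chi$ bounds the positive part of this weighted measure, and that part contains the singular part of $\Delta w$. Since $D^2w$ is positive semidefinite, we obtain
\begin{equation}\label{sing}
\int_{B_c\setminus\{0\}}|z|^{-n-\alpha}\,d|(D^2w)^{\rm sing}|<\infty.
\end{equation}
There is no atom at the origin. Indeed, the boundedness of $a_k^\theta$ and convexity give $0\le w\le Cr_k^2$ on $B_{r_k}$. Testing against a cutoff function then gives $\Delta w(B_{r_k/2})\le Cr_k^n$.

Step 4. Conclusion.

By \eqref{ac} and \eqref{sing},
$$\int_{B_r}\Theta(|w_{xx}-H|)\,dz+|(D^2w)^{\rm sing}|(B_r)=o(r^{n+\alpha}).$$
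Using the Cauchy--Schwarz inequality on the set $\{|w_{xx}-H|\le1\}$, we get $|D^2w-H\,dz|(B_r)=o(r^{n+\alpha/2})$. This is \eqref{leb} with $\Gamma_s:=H-2KI$. Lemma \ref{alex} gives \eqref{taylor}, and hence the jets. It also gives \eqref{Gamma}, because $\tilde q_s(e)+2Kz(e)\in\partial w(z(e))$ by \eqref{Rse}. Uniqueness in \eqref{Gamma} holds because, under (J2), every unit vector is a limiting direction.
\end{proof}

\section{Relationship between MP and DPP: Time variable}

\subsection{A preliminary result}

Put $j_s(e):=\bar{\tilde Z}_s(e)-\la p_{s-},\bar f(s,e)\ra$. By \eqref{Ztilde}, $j_s=R_s(\bar f)-K|\bar f|^2$ for a.e.\ $(s,e,\omega)$.

\begin{mylem}\label{int}
Let (H1)--(H3) and (J2) hold. Almost surely, $s\mapsto\int_\cE|j_s|\,d\nu$ is integrable near every nonsingular time in $(t,T)$.
\end{mylem}

\begin{proof}
Let $\tau\in\mathcal T$ be as in \eqref{start}, and let $m\in\mathbf N$. Let $\varsigma$ be the first time after $\tau$ at which $h+h^{-1}+|\Phi^{-1}|+|\bar X|$ exceeds $m$, with $|\Phi^{-1}|=\infty$ if $\Phi$ is singular, and with $\varsigma=T$ if there is no such time. The countably many intervals $(\tau,\varsigma)$ cover the nonsingular times in $(t,T)$.

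By Lemma \ref{super} and \eqref{start}, $\E[\mathbf 1_{\{\tau<s<\varsigma\}}R_s(\hat X_s^y)]\le C|y|^2$ for all $s$ and $y$. Since $R_s-K|\cdot|^2$ is uniformly Lipschitz, \eqref{est} gives the same bound with $\Phi_sy$ in place of $\hat X_s^y$. For $s\in(\tau,\varsigma)$, the vector $\bar f(s,e)$ lies in the convex hull of the points $\pm C\rho(e)\Phi_s\mathbf e_i$. By the convexity of $R_s$,
$$\E\int_\tau^\varsigma\!\!\int_\cE R_s(\bar f(s,e))\nu(de)ds\le C\int_\cE\rho^2d\nu<\infty.\qedhere$$
\end{proof}

\subsection{Main result}

Define
\begin{equation}\label{cG}
\cG_s:=\bar g(s)+\la p_s,\bar b(s)\ra+\tfrac12\tr\big(q_s^\top\bar\sigma(s)\big)+\int_\cE\big[\bar{\tilde Z}_s(e)-\la p_s,\bar f(s,e)\ra\big]\nu(de).
\end{equation}

\begin{mythm}\label{time}
Let (H1)--(H3) and (J2) hold, and let $\Gamma$ be given by \eqref{Gamma}. For a.e.\ $s$, $\PP$-a.s., as $(\delta,y)\to0$ with $\delta\ge0$,
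\begin{equation}\label{par}
V(s+\delta,\bar X_s+y)=V(s,\bar X_s)+\cG_s\delta-\la p_s,y\ra-\tfrac12\la\Gamma_sy,y\ra+o(\delta+|y|^2).
\end{equation}
In particular, the parabolic jets are given by \eqref{jets}. Moreover, for a.e.\ $s$, $\PP$-a.s.,
\begin{gather}
\bar Z_s=-\bar\sigma(s)^\top V_x(s,\bar X_s),\qquad q_s=-V_{xx}(s,\bar X_s)\bar\sigma(s),\label{Zq}\\
V_{t+}(s,\bar X_s)=\cG_s=G[v](s,\bar X_s,\bar u_s)=\max_{u\in\mathbf U}G[v](s,\bar X_s,u),\label{max}
\end{gather}
where $V_{t+}$ is the right derivative in time.
\end{mythm}

\begin{proof}
Step 1. Choice of $s$ and small-time estimates.

Set $\Gamma_r:=0$ where \eqref{taylor} fails, and put
$$\varpi_r(\eps):=\sup_{0<|y|\le\eps}|y|^{-2}\big|v(r,\bar X_r+y)-\bar Y_r-\la p_r,y\ra-\tfrac12\la\Gamma_ry,y\ra\big|.$$
Both are Borel functions of $(r,\bar X_r,p_r)$. For almost every path, almost every $s$ has the following properties:
\begin{itemize}
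\item $\varpi_s(0+)=0$, and $s$ is a point of approximate continuity of $\Gamma$ and of each $\varpi(1/m)$, $m\in\mathbf N$;
\item $s$ is a Lebesgue point of the drifts of $\bar X,\bar Y,p$, and an $L^2$-Lebesgue point of $\bar\sigma,\bar Z,q$;
\item $s$ is a Lebesgue point of the $L^1(\nu)$-valued functions $j$ and $|\bar f|^2+|\bar{\tilde Z}|^2+|\tilde q|^2$.
\end{itemize}
The last item uses Lemma \ref{int}. By Fubini's theorem, a.e.\ deterministic $s$ has these properties a.s. Fix such an $s$, and condition on $\cF_s$ by freezing the noise up to $s$. The values of all processes at time $s$ become constants. We write $\bar x:=\bar X_s$, $\Gamma:=\Gamma_s$ and $\delta:=r-s$. The symbols $o_P$ and $O_P$ refer to the conditional probability as $r\downarrow s$.

By approximate continuity and bounded convergence, there is a deterministic set $\mathcal I$ of right density one at $s$ such that, as $r\downarrow s$ in $\mathcal I$,
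\begin{equation}\label{appr}
\Gamma_r\to\Gamma,\qquad\varpi_r(1/m)\to\varpi_s(1/m)\quad(m\in\mathbf N)\qquad\text{in probability.}
\end{equation}

Let $\beta\in\{\bar\sigma,\bar Z,q\}$ and $\chi\in\{\bar f,\bar{\tilde Z},\tilde q\}$. Let $\zeta$ be predictable, possibly depending on $r$, with $\sup_{[s,r]}|\zeta|=O_P(1)$. Then, uniformly in the upper limit in $[s,r]$,
\begin{equation}\label{small}
\begin{gathered}
\int_s^\cdot\zeta(\beta-\beta_s)\,dW=o_P(\sqrt\delta),\qquad\int_s^\cdot\!\!\int_\cE\zeta\chi\,d\tilde N=o_P(\sqrt\delta),\\
\int_s^\cdot\!\!\int_\cE(|j|+|\chi|^2)\,dN=o_P(\delta).
\end{gathered}
\end{equation}
The first estimate follows from Lenglart's inequality. For the others, given $\eta>0$, choose $\cE'$ of finite measure with $\int_{\cE\setminus\cE'}(|j_s|+|\chi_s|^2)d\nu<\eta$. With probability $1-O(\delta)$ there is no atom in $(s,r]\times\cE'$, and the compensator of $\zeta\chi$ on this set is $O_P(\delta)$. On $(s,r]\times(\cE\setminus\cE')$, the integral of $|j|+|\chi|^2$ against the intensity is at most $\eta\delta$ with probability tending to one. By Lenglart's inequality, the contributions of this set are $O_P(\sqrt{\eta\delta})$ and $O_P(\eta\delta)$, uniformly in $\eta$. Let $\eta\to0$.

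Put $\xi_r:=\bar X_r-\bar x$ and $w_r:=W_r-W_s$. By \eqref{small}, $\sup_{[s,r]}|\xi|=O_P(\sqrt\delta)$ and
\begin{equation}\label{lin}
\big(\xi_r,\ \bar Y_r-\bar Y_s,\ p_r-p_s\big)=\big(\bar\sigma(s)w_r,\ \la\bar Z_s,w_r\ra,\ q_sw_r\big)+o_P(\sqrt\delta).
\end{equation}

Step 2. Proof of \eqref{Zq}.

Put $U_r:=\bar Y_r-\la p_r,\xi_r\ra+\frac12\la\Gamma\xi_r,\xi_r\ra$. Expand $v(r,\cdot)$ at $\bar X_r$, with increment $y-\xi_r$. By \eqref{appr}, as $(r,y)\to(s,0)$ with $r\in\mathcal I$,
\begin{equation}\label{E}
v(r,\bar x+y)=U_r+\la p_r-\Gamma\xi_r,y\ra+\tfrac12\la\Gamma y,y\ra+o_P(\delta+|y|^2).
\end{equation}
The left side is deterministic. For $y=0$, \eqref{lin} gives
$$\delta^{-1/2}\big[v(r,\bar x)-v(s,\bar x)\big]=\big\la\bar Z_s-\bar\sigma(s)^\top p_s,\ \delta^{-1/2}w_r\big\ra+o_P(1).$$
Since $\delta^{-1/2}w_r$ is standard normal, this forces $\bar Z_s=\bar\sigma(s)^\top p_s$. Next take $y=\sqrt\delta\,\mathbf e_i$ in \eqref{E} and subtract the case $y=0$. We find that $\la(q_s-\Gamma\bar\sigma(s))\delta^{-1/2}w_r,\mathbf e_i\ra$ is deterministic up to $o_P(1)$. Hence $q_s=\Gamma\bar\sigma(s)$. This proves \eqref{Zq} for a.e.\ $(s,\omega)$.

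Step 3. The expansion for $r\in\mathcal I$.

We may now use $\bar Z=\bar\sigma^\top p$ at almost all times. It\^o's formula gives
$$\begin{aligned}
U_r-\bar Y_s={}&-\int_s^r\Big[\bar g+\la p,\bar b\ra+\tr(q^\top\bar\sigma)-\tfrac12\tr(\bar\sigma^\top\Gamma\bar\sigma)+\int_\cE j\,d\nu\Big]d\lambda\\
&+\int_s^r\big\la\xi_{\lambda-},d(\Gamma\bar X_\lambda-p_\lambda)\big\ra+\int_s^r\!\!\int_\cE\Big[j-\la\tilde q,\bar f\ra+\tfrac12\la\Gamma\bar f,\bar f\ra\Big]dN,
\end{aligned}$$
for $r$ in a random right neighborhood of $s$ on which $j$ is integrable. The Brownian coefficient of $\Gamma\bar X-p$ vanishes at time $s$. So \eqref{small}, with $\zeta_\lambda=\delta^{-1/2}\xi_{\lambda-}$, shows that the second line is $o_P(\delta)$. Hence
$$U_r=v(s,\bar x)-\cG_s\delta+o_P(\delta),\qquad p_r-\Gamma\xi_r=p_s+o_P(\sqrt\delta).$$
By \eqref{E}, the deterministic quantity
$$\mathcal R(r,y):=v(r,\bar x+y)-v(s,\bar x)+\cG_s\delta-\la p_s,y\ra-\tfrac12\la\Gamma y,y\ra$$
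is $o(\delta+|y|^2)$ for $r\in\mathcal I$. Since $v$ is Lipschitz in $x$, also $|\mathcal R(r,y)|\le C(\delta+|y|^2)$ for all $y\in\R^n$ and all $r\in\mathcal I$ near $s$.

Step 4. The expansion for all $r$.

The case $r=s$ is \eqref{taylor}. For $r>s$, choose $r'\in\mathcal I$ with $0\le r'-r=o(\delta)$. Put $x':=\bar x+y$. By Step 3, for all $z\in\R^n$,
$$\big|v(r',x'+z)-v(r',x')-\la p_s+\Gamma y,z\ra\big|\le\eta+C|z|^2,\qquad\eta=o(\delta+|y|^2).$$
Here we used the local estimate on $\mathcal R$ for $|z|^2\le\delta+|y|^2$, and the global one otherwise. Thus $v(r',\cdot)$ lies between two quadratic functions with bounded coefficients, whose values at $x'$ are $v(r',x')\pm\eta$. By Lemma \ref{DPP}(i), the monotonicity of $\mathbb G$ and \eqref{test},
$$|v(r,x')-v(r',x')|\le\eta+C(r'-r)=o(\delta+|y|^2).$$
This proves \eqref{par}, and \eqref{jets} follows from the definition of the jets.

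Step 5. The maximum condition.

By \eqref{Ztilde} and \eqref{Zq}, $\cG_s=G[v](s,\bar x,\bar u_s)$. Fix $u\in\mathbf U$ and $\eta\in(0,1)$, and put
$$\pi(y):=v(s,\bar x)+\la p_s,y\ra+\tfrac12\la(\Gamma-\eta I)y,y\ra.$$
By \eqref{par}, there is $a\in(0,\eta)$ with $v(r,\bar x+y)\ge\pi(y)-(\cG_s+\eta)\delta$ for $\delta,|y|\le a$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $B_a$ and equal to one on $B_{a/2}$. Let $v^a$ be a mollification of $v(s,\bar x+\cdot)$ at scale $a^2$. With $C_1$ larger than the Lipschitz constant of $v$, define
$$\varphi^\eta(r,\bar x+y):=\chi(y)\pi(y)+(1-\chi(y))\Big(v^a(y)-C_1a^2\sqrt{1+|y|^2}\Big)-(\cG_s+\eta)\delta.$$
By the time estimate in Lemma \ref{DPP}(i), $\varphi^\eta(r,\cdot)\le v(r,\cdot)$ on $\R^n$ for small $\delta$, with equality at $(s,\bar x)$. Apply the DPP and \eqref{test} with the constant control $u$, divide by $\delta$, and let $\delta\downarrow0$. This gives
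$$G[\varphi^\eta](s,\bar x,u)\le\cG_s+\eta.$$
As $\eta\to0$, $\varphi^\eta(s,\cdot)\to v(s,\cdot)$ pointwise. Also $|\varphi^\eta(s,\bar x+y)-v(s,\bar x)-\la p_s,y\ra|\le C|y|^2$, uniformly in $\eta$. Dominated convergence in \eqref{G} gives $G[v](s,\bar x,u)\le\cG_s$. No further null set was removed in this step, so the inequality holds for all $u$ simultaneously.
\end{proof}

\begin{Remark}
Relations \eqref{p}, \eqref{qtilde}, \eqref{Zq} and \eqref{max} are those that Theorem 3.1 of \cite{WS} derives from $V\in C^{1,3}$. Here they hold outside the stated exceptional sets, and the time derivative is one-sided. We have not used \eqref{WSx}. In view of Theorem \ref{second}, under (J2) it amounts to the inequality $P_s\le\Gamma_s$, which can be strict (Example 5.1(c)).
\end{Remark}

\section{Some examples}

In all examples $n=1$, $t=0$, $x=0$, $\sigma=0$, $\cE=[-1,1]\setminus\{0\}$, $f=e$ and $\rho=|e|$. The measure $\nu$ is symmetric with $\int|e|\,d\nu<\infty$, and $L_s:=\int_0^s\!\int_\cE e\,N(de,dr)$. We write $\nu_0(de):=|e|^{-1}de$. This measure satisfies (J2) with $\alpha=0$.

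\medskip
\noindent{\bf Example 5.1.}\quad Let $T=2$, $\mathbf U=[-1,1]$, $b=0$, $g=ux$ and $\phi=0$. Then $\bar X=L$, the control $\bar u_s=\operatorname{sgn}L_{s-}$ is optimal, and
$$v(s,x)=\int_0^{2-s}\E|x+L_r|\,dr.$$

(a) {\it Finite activity does not give the first derivative.} If $\nu$ is finite, then $\PP(L_r=0)>0$ for all $r$. So $v(s,\cdot)$ has a kink at $0$ for every $s<2$. Until the first jump, $\cD_x^{1,-}V(s,\bar X_s)$ is empty, even if $\nu$ has a smooth density.

(b) {\it Infinite activity does not give the second derivative.} Let $\nu=\sum_{i\ge1}(\delta_{a_i}+\delta_{-a_i})$ with $a_i=\exp(-24i)$. Then (J1) holds. Moreover, $\nu\{|e|>\eps\}$ has the order $\log(1/\eps)$, just as for $\nu_0$.

Fix $s\in(0,1]$, and let $N_i^\pm$ count the jumps of size $\pm a_i$ up to time $s$. Let $L'$ be an independent copy of $L$, with probability $\PP'$, and let $r\in[\frac12,1]$. A Poisson variable with mean $r$ equals $m$ with probability at least $\exp(-1-2m^2)$. Also $\E[1+2(N_i^\pm)^2]\le5$. By the strong law of large numbers, a.s.\ for large $k$, the first $2k$ counts of $L'_r$ equal those of $L_s$ with $\PP'$-probability at least $\exp(-11k)$.

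Put $\eta_k:=\exp(-12k)$. The remaining jumps have expected total size at most $C\eta_k^2$. So their total size is at most $\eta_k/2$ for $L_s$, a.s.\ for large $k$. The same holds for $L'_r$ with probability at least $1/2$, independently of its first $2k$ counts. By the symmetry of $L'$,
$$\begin{aligned}
v(s,L_s+2\eta_k)+v(s,L_s-2\eta_k)-2v(s,L_s)&\ge2\eta_k\int_{1/2}^1\PP'(|L_s-L'_r|\le\eta_k)\,dr\\
&\ge\tfrac12\exp(k)\,\eta_k^2.
\end{aligned}$$
Hence $\cD_x^{2,-}V(s,\bar X_s)=\emptyset$ a.s. Thus (J2) cannot be replaced by (J1), nor by a logarithmic lower bound on the intensity of jumps larger than $\eps$.

(c) {\it The matrix $\Gamma$ cannot be replaced by $P$.} Let $\nu=\nu_0$. All second derivatives of the data vanish, so $P=0$. The law of $L_r$ is absolutely continuous for $r>0$, because $\nu_0$ is infinite and absolutely continuous \cite[Theorem 27.7]{Sato}. Let $\pi$ be the density of $\int_0^1\PP(L_r\in\cdot)\,dr$. Then $v_{xx}(s,\cdot)\ge2\pi$ a.e.\ for $s\le1$. Hence $\Gamma_s\ge2\pi(L_s)>0$ for a.e.\ $s\le1$, a.s.

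\medskip
\noindent{\bf Example 5.2.}\quad Let $T=1$, $\nu=\nu_0$, $\mathbf U=[-1,1]$, $b=5u$ and $\phi=0$. The expected total variation of $L$ on an interval of length $\delta$ is $2\delta$.

(a) {\it Under (J2), $V$ need not be $C^1$ in $x$.} Take $g=ux$. Then $v(s,\cdot)$ is even, convex and $1$-Lipschitz, and the control $u\equiv1$ gives $v(0,0)\ge5/2$. Put $\kappa_\eps(s):=(v(s,\eps)-v(s,0))/\eps$. For $5\delta\le\eps$, the DPP gives
$$v(s,0)-v(s+\delta,0)\le5\delta\,\kappa_\eps(s+\delta)+2\delta+C\delta^2.$$
Sum over a partition of $[0,1]$, and let $\delta\to0$ and then $\eps\to0$. We get $5/2\le5\int_0^1v_x(s,0+)\,ds+2$. So $V(s,\cdot)$ has a kink at $0$ for a set of times of positive measure.

(b) {\it Under (J2), the optimal state need not avoid null sets.} Take $g=-\sqrt{1+x^2}$. Optimal controls exist by convexity and weak compactness, and $V(s,\cdot)$ is even and strictly convex for $s<1$. By \eqref{max}, $\bar u_s=-\operatorname{sgn}\bar X_s$ whenever $\bar X_s\ne0$, up to a null set. Apply the chain rule to $\sqrt{\eps+\bar X^2}$ and let $\eps\to0$:
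$$0\le\E|\bar X_1|\le2-5\,\E\int_0^1\mathbf 1_{\{\bar X_s\ne0\}}ds.$$
On average, the optimal state spends at least three fifths of the time at the single point $0$.

\medskip
\noindent{\bf Example 5.3.}\quad Let $\nu=\nu_0$, $b=g=0$ and $\phi(x)=\sin x$, so that every control is optimal. Then
$$v(s,x)=\exp(-\lambda(T-s))\sin x,\qquad\lambda:=\int_\cE(1-\cos e)\,\nu_0(de).$$
Along $\bar X$ we have $\tilde q_s(e)=v_x(s,\bar X_s+e)-v_x(s,\bar X_s)$ and $P_s+\tilde Q_s(e)=v_{xx}(s,\bar X_s+e)$. Theorem 4.2 of \cite{WS} asserts that $\cD_{t+}^{1,+}V(s,\bar X_s)$ contains
$$\mathcal H_s=\int_\cE\Big[\tilde q_s(e)\,e-\tfrac12\big(P_s+\tilde Q_s(e)\big)e^2\Big]\nu_0(de).$$
Since $V$ is smooth, this set is $[\cG_s,\infty)$. By the symmetry of $\nu_0$,
$$\cG_s-\mathcal H_s=v(s,\bar X_s)\int_\cE\Big[\cos e-1+e\sin e-\tfrac12e^2\cos e\Big]\nu_0(de).$$
The bracket equals $\frac12\int_0^{|e|}z^2\sin z\,dz>0$. So the assertion fails whenever $\sin\bar X_s>0$, which has probability $1/2$ for every $s>0$.

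\section{Concluding remarks}

Under (H1)--(H3), small jumps whose intensity dominates $c|z|^{-n}dz$ give the value function a full right parabolic expansion along every optimal trajectory, at almost every time. Both semijets are then determined by the optimal trajectory and the first-order adjoint process. This holds although such jumps neither make $V$ differentiable everywhere nor give the optimal state a density.

We do not claim that (J2) is necessary, or that the rate in \eqref{leb} is optimal. In particular, we do not know whether Theorem \ref{second} holds whenever $\mu_s$ has an absolutely continuous part of infinite mass, which would include one-sided jumps. The fully coupled problem raised at the end of \cite{WS} is not treated here.

\begin{thebibliography}{99}

\bibitem{ADV} N. Alibaud, J. Droniou, and J. Vovelle, Occurrence and non-appearance of shocks in fractal Burgers equations, \emph{J. Hyperbolic Differ. Equ.}, 4, 479--499, 2007.

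\bibitem{CFS} P. Cannarsa, H. Frankowska, and T. Scarinci, Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control, \emph{SIAM J. Control Optim.}, 53, 3642--3672, 2015.

\bibitem{CL} L. Chen and Q. L\"u, Relationships between the maximum principle and dynamic programming for infinite dimensional stochastic control systems, \emph{J. Differential Equations}, 358, 103--146, 2023.

\bibitem{DS} H. Dong and J. Shi, Relationship between MP and DPP for risk-sensitive stochastic optimal control problems: viscosity solution framework, \emph{arXiv:2602.05361}.

\bibitem{EG} L.C. Evans and R.F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{FFR} S. Federico, G. Ferrari, and M. Rosestolato, Partial regularity of semiconvex viscosity supersolutions to fully nonlinear elliptic HJB equations and applications to stochastic control, \emph{arXiv:2501.15285}.

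\bibitem{FOS} N.C. Framstad, B. \O ksendal, and A. Sulem, Sufficient stochastic maximum principle for the optimal control of jump diffusions and applications to finance, \emph{J. Optim. Theory Appl.}, 121, 77--98, 2004.

\bibitem{GIOOQ} M. Grigorova, P. Imkeller, E. Offen, Y. Ouknine, and M.-C. Quenez, Reflected BSDEs when the obstacle is not right-continuous and optimal stopping, \emph{Ann. Appl. Probab.}, 27, 3153--3188, 2017.

\bibitem{HJX} M. Hu, S. Ji, and X. Xue, Stochastic maximum principle, dynamic programming principle, and their relationship for fully coupled forward-backward stochastic controlled systems, \emph{ESAIM Control Optim. Calc. Var.}, 26, Article 81, 2020.

\bibitem{JLR} E.R. Jakobsen, R.\O. Lien, and A. Rutkowski, A Schauder regularity theory for nonlocal and mixed local-nonlocal viscous Hamilton--Jacobi equations, \emph{arXiv:2512.07999}.

\bibitem{Jing} S. Jing, Regularity properties of viscosity solutions of integro-partial differential equations of Hamilton--Jacobi--Bellman type, \emph{Stochastic Process. Appl.}, 123, 300--328, 2013.

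\bibitem{KP} T. Kruse and A. Popier, BSDEs with monotone generator driven by Brownian and Poisson noises in a general filtration, \emph{Stochastics}, 88, 491--539, 2016.

\bibitem{Kry} N.V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{LP} J. Li and S. Peng, Stochastic optimization theory of backward stochastic differential equations with jumps and viscosity solutions of Hamilton--Jacobi--Bellman equations, \emph{Nonlinear Anal.}, 70, 1776--1796, 2009.

\bibitem{MMT} X. Ma, Q. Meng, and S. Tang, New general maximum principles for optimal control of stochastic differential equations with random jumps: a random field approach, \emph{arXiv:2612.33013}.

\bibitem{NSW} T. Nie, J. Shi, and Z. Wu, Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in the general case, \emph{SIAM J. Control Optim.}, 55, 3258--3294, 2017.

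\bibitem{Peng} S. Peng, Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob--Meyer's type, \emph{Probab. Theory Related Fields}, 113, 473--499, 1999.

\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

\bibitem{Shi} J. Shi, Relationship between maximum principle and dynamic programming principle for stochastic recursive optimal control problems of jump diffusions, \emph{Optimal Control Appl. Methods}, 35, 61--76, 2014.

\bibitem{SW} J. Shi and Z. Wu, Relationship between MP and DPP for the stochastic optimal control problem of jump diffusions, \emph{Appl. Math. Optim.}, 63, 151--189, 2011.

\bibitem{WS} B. Wang and J. Shi, Relationship between general MP and DPP for the stochastic recursive optimal control problem with jumps: viscosity solution framework, \emph{arXiv:2403.09044}, version of March 2024.

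\bibitem{YZ} J. Yong and X.Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

\bibitem{Zhou} X.Y. Zhou, The connection between the maximum principle and dynamic programming in stochastic control, \emph{Stochastics Stochastics Rep.}, 31, 1--13, 1990.

\end{thebibliography}
\end{document}
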